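# Zero-Error Compression for Identically Prepared Qubit States with Spare Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storing $n$ copies of a mixed qubit with known spectrum and unknown eigenbasis takes about $\log n$ qubits if a vanishing error is tolerated, and about $2\log n$ qubits if it is not. We show that the error can be exchanged for spare input copies. If the encoder receives $n+k$ copies, with $k\le n$, and the decoder must return $n$ copies exactly, the optimal memory is $2\log n-\log(k+1)+O(1)$ qubits. If the spectrum is only known to lie in an interval, spare copies save nothing. For known spectrum we also find exactly how many copies, on average, a given memory can take from a stream and restore without loss.

---

*Introduction.* Many copies of one quantum state carry far less information than the size of their Hilbert space suggests. For pure qubits, $n$ copies fit exactly into $\log(n+1)$ qubits [1,2]. For mixed qubits, the cost depends on whether the reconstruction has to be exact.

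Yang, Chiribella and Ebler proved that zero-error compression needs $2\log n+O(1)$ qubits, even when the spectrum is known [3]. Yang, Chiribella and Hayashi showed that a vanishing error reduces the cost to $\log n+O(1)$, the Holevo information of the ensemble [4]. Later work treated higher dimensions [5] and fixed the additive constant [6]: for a qubit with larger eigenvalue $p$, the optimum is $\log n+\log(2p-1)+o(1)$.

All these protocols at the Holevo rate are approximate. In Ref. [4], the total angular momentum of the input fluctuates, and the protocol has to move it both up and down. Moving it up is done by cloning. This suggests a question that appears not to have been asked. Suppose that the sender has more copies than the receiver wants, so that the angular momentum only needs to go down. Can the error be removed altogether, and how many spare copies does it take?

Here we answer this question. Let $\rho_g=g\rho g^\dagger$, where $\rho=\mathrm{diag}(p,q)$, $q=1-p$, $1/2<p<1$ and $g\in\mathsf{SU}(2)$. A *zero-error protocol with $k$ spare copies* is a pair of channels $(\mathcal E,\mathcal D)$ such that

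$$\mathcal D\circ\mathcal E\big(\rho_g^{\otimes(n+k)}\big)=\rho_g^{\otimes n}\qquad\text{for all } g. \tag{1}$$

Its cost is the dimension $D$ of the memory between $\mathcal E$ and $\mathcal D$, including any classical register. No symmetry is imposed on the channels.

**Theorem 1.** *Let $n\ge1$ and $k\ge0$.*

*(i) If $p\in(1/2,1)$ is known, the minimum memory dimension $D(n,k)$ satisfies*

$$c\Big(n+\frac{n^2}{k+1}\Big)\le D(n,k)\le C\Big(n+\frac{n^2}{k+1}\Big),$$

*and $D(n,k)=n+1$ whenever $k\ge Cn$. The constants $c,C>0$ depend only on $p$.*

*(ii) If one protocol must work for all $p$ in an interval of positive length, the minimum dimension is $\lfloor (n+2)^2/4\rfloor$ for every $k$.*

For known spectrum, any fixed fraction of spare copies therefore gives the Holevo rate with no error. A sufficiently large linear number makes mixed states exactly as cheap as pure ones.

We then show that no copy needs to be wasted if the encoder may choose when to stop reading. In that setting the optimum has a closed form for every memory size (Theorem 2). For nondegenerate full-rank spectra, this second route reaches the Holevo rate only in dimension two (Theorem 3).

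*Zero-error protocol for known spectrum.* We label angular momentum by the integer $a=2J$. Let $\mathcal R_a$ be the symmetric subspace of $a$ qubits, and let $\pi_a(A)$ be the restriction of $A^{\otimes a}$ to it. Define the Gibbs states

$$\rho_{g,a}=\frac{\pi_a(\rho_g)}{Z_a},\qquad Z_a=\sum_{j=0}^a p^{a-j}q^j .$$

With $z:=p/(p-q)$, one has $p^a\le Z_a\le zp^a$. Schur–Weyl duality gives [3,7]

$$\rho_g^{\otimes n}=\bigoplus_a w_n(a)\,\rho_{g,a}\otimes\frac{I}{m_{n,a}},\qquad w_n(a)=m_{n,a}(pq)^{\frac{n-a}2}Z_a,\qquad m_{n,a}=\frac{a+1}{n+1}\binom{n+1}{\frac{n-a}2}, \tag{2}$$

where $0\le a\le n$ and $a\equiv n \pmod 2$. Adding one qubit gives

$$\rho_{g,a}\otimes\rho_g=u_a\,\rho_{g,a+1}\oplus(1-u_a)\,\rho_{g,a-1},\qquad u_a=\frac{Z_{a+1}}{Z_a}\ge p,\qquad u_0=1. \tag{3}$$

Hence $w_t$ is the law at time $t$ of a Markov chain $(a_t)$ that starts at $0$ and steps up with probability $u_a$. Such chains were studied by Biane [8].

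The protocol rests on two facts. The first is that angular momentum can be lowered exactly.

**Lemma 1.** *For $b\le a$ there is a channel $\mathcal L_{a\to b}$, depending on $p$ but not on $g$, such that $\mathcal L_{a\to b}(\rho_{g,a})=\rho_{g,b}$ for all $g$.*

Refs. [4,6] lower the angular momentum by discarding qubits, which converts Gibbs states only approximately. Our channel alternates discarding with universal cloning [9] a random number of times (Appendix A).

The second fact is that spare copies shift the whole distribution $w_n$ upwards, including its exponentially small tails. Write $F_n(b)=\sum_{a\le b}w_n(a)$.

**Lemma 2.** *There is an even integer $k_0>0$, depending only on $p$, such that $F_{n+k_0}(b+2)\le F_n(b)$ for all $n$ and all $b\ge0$ with $b\equiv n\pmod 2$.*

The proof is in Appendix B.

Set $h=\lfloor k/k_0\rfloor$. Let $\mathsf G$ consist of $n$ and of the numbers $(n\bmod 2)+2(h+1)j$, with $j\ge0$, that are smaller than $n$. Let $f(a)$ be the largest element of $\mathsf G$ not exceeding $a$. If $a$ has law $w_{n+hk_0}$ and $b<n$ has the parity of $n$, then $h$ applications of Lemma 2 give

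$$\Pr[f(a)\le b]\le F_{n+hk_0}(b+2h)\le F_n(b).$$

Thus $f(a)$ stochastically dominates $w_n$. The quantile coupling provides transition probabilities $W(b|a')$, supported on $b\le a'$, that carry the law of $f(a)$ to $w_n$.

- *Encoder.* Keep $n+hk_0$ copies. Measure $a$ and discard the multiplicity register. Apply $\mathcal L_{a\to f(a)}$ and store the result in $\bigoplus_{a'\in\mathsf G}\mathcal R_{a'}$.
- *Decoder.* Measure $a'$, draw $b$ from $W(b|a')$, and apply $\mathcal L_{a'\to b}$. Add a maximally mixed multiplicity register and undo the Schur transform.

By Lemma 1 and Eq. (2), the output is exactly $\rho_g^{\otimes n}$. The memory dimension is at most $(n+1)\big(\frac{n}{2(h+1)}+2\big)$, which proves the upper bound in Theorem 1(i). Appendix B gives the refinement to dimension $n+1$.

*Optimality of the protocol.* The matrix elements of $\rho_g^{\otimes n}$ span the polynomials of degree at most $n$ on the Bloch sphere, a space of dimension $(n+1)^2$. They are linear functions of the memory state. Hence $D^2\ge(n+1)^2$, that is,

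$$D(n,k)\ge n+1. \tag{4}$$

The bound $D\ge cn^2/(k+1)$ needs a different method. The Holevo information is only $\log n+O(1)$, and the fixed-point argument of Ref. [3] does not apply when copies are consumed.

The proof, in Appendix C, continues Eq. (1) to non-Hermitian matrices. This shows that an exact protocol must transmit coherences between distant directions, even in very unlikely angular momentum sectors. Each such sector occupies $\Omega(n)$ memory levels whose total weight matches the probability of the sector up to a factor $e^{O(k+1)}$. The probabilities spread over a range $e^{\Omega(n)}$, so $\Omega(n/(k+1))$ separate groups of levels are needed.

*Zero-error compression for unknown spectrum.* The channels of Lemma 1 depend on $p$, and exact knowledge of the spectrum cannot be replaced by an estimate. If Eq. (1) holds on an interval of spectra, then $\mathcal D\circ\mathcal E$ agrees with the partial trace on every permutation-invariant operator. Each output sector then needs its own part of the memory. Appendix D proves Theorem 1(ii) in this way.

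*Lossless protocol for streams.* Suppose now that the source emits an unending sequence of copies of $\rho_g$. In a *stream code*, the encoder reads the copies one at a time into a finite-dimensional workspace, which may grow. Before each read it applies an instrument that either continues, or halts and leaves a state in the memory. Let $T$ be the number of copies read. The decoder is an instrument that acts on the memory alone and outputs a random number $T'$ of systems.

Let $\sigma_t(g)$ be the unnormalized output for $T'=t$. Let $\chi_t(g)=\sum_{t'>t}\mathrm{Tr}_{>t}\,\sigma_{t'}(g)$, where $\mathrm{Tr}_{>t}$ removes all but the first $t$ systems. We call the code *lossless* if, for every $g$,

$$\sum_{t\le m}\sigma_t(g)\otimes\rho_g^{\otimes(m-t)}+\chi_m(g)=\rho_g^{\otimes m}\quad\text{for all } m\ge0,\qquad \mathbb E\,T<\infty,\qquad \mathbb E\,T'\ge\mathbb E\,T. \tag{5}$$

The first condition says that placing the output in front of the unread copies, and forgetting its length, restores the source exactly. The last says that no copies are lost on average. We call $\mathbb E\,T$ the *mean length*.

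**Theorem 2.** *Let $p\in(1/2,1)$ be known and put $\beta=\ln(p/q)$. The largest mean length of a lossless stream code with a $D$-dimensional memory is*

$$\bar n(D)=\frac{D\coth(D\beta/2)-\coth(\beta/2)}{\tanh(\beta/2)} .$$

The optimal code fixes the angular momentum and lets the number of copies fluctuate.

- *Encoder.* Measure the total angular momentum after each new copy. Halt when $a_t=D-1$ for the first time, and keep only the register $\mathcal R_{D-1}$.
- *Decoder.* Sample a fresh path of the chain $(a_t)$, stopped at $D-1$. Embed the memory into qubits by the Clebsch–Gordan isometries along that path.

By Eq. (3), the law of the encoder's path does not depend on $g$, and every path leaves the same state $\rho_{g,D-1}$. So the path need not be stored.

The memory size satisfies $\log D=\log\bar n+\log(2p-1)+O(1/\bar n)$. This matches the optimum of approximate fixed-length compression [6], including the additive constant.

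The code combines the sequential Schur transform [10] with the classical ideas of inverse sampling and variable-to-fixed coding [11]. It has a classical analogue in the independence of the time and place at which a drifting Brownian motion, started at the center, leaves a ball [12].

*Optimality for streams.* Appendix E shows that every lossless decoder outputs Gibbs blocks with weights independent of $g$, and that all these blocks must fit in the memory. The mean length equals the mean output magnetization divided by the magnetization of one copy. The largest block that fits gives $\bar n(D)$.

The same structure holds in dimension $d$, with a different consequence (Appendix F).

**Theorem 3.** *Let $d\ge3$, let $\rho$ be a known full-rank state on $\mathbb C^d$ with distinct eigenvalues, and let $g\in\mathsf{SU}(d)$ be unknown. The smallest memory of a lossless stream code with mean length at least $n$ is $\frac{d^2-1}{2}\log n+O(1)$ qubits.*

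This exceeds the approximate cost $\frac{d(d-1)}2\log n+O(1)$ [5,6] by $\frac{d-1}2\log n$. For a qubit the walk is one-dimensional, so a single point stops it. For $d\ge3$ a whole hypersurface is needed.

*Conclusion.* For mixed qubits of known spectrum, the gap between exact and approximate compression comes from requiring the input and output to have the same fixed length. With $k\le n$ spare copies the gap shrinks by $\log(k+1)+O(1)$ qubits, and with variable length it closes. The leading constant of $D(n,k)$ for $1\ll k\ll n$, and the trade-off with spare copies in higher dimensions, remain open.

---

## Appendix A. Proof of Lemma 1.

For $a\ge1$, let $\mathcal T_a$ and $\mathcal C_a$ be the channels that embed $\mathcal R_{a+1}$ and $\mathcal R_{a-1}$, respectively, into $\mathcal R_a\otimes\mathbb C^2$ and then discard the qubit. The channel $\mathcal C_a$ is the universal cloner from $a-1$ to $a$ qubits. Tracing out the qubit in Eq. (3) gives

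$$\rho_{g,a}=u_a\mathcal T_a(\rho_{g,a+1})+(1-u_a)\,\mathcal C_a(\rho_{g,a-1}). \tag{6}$$

Let $\mathcal L_{1\to0}$ be the trace. Given $\mathcal L_{a\to a-1}$, put $\mathcal K_a=\mathcal C_a\circ\mathcal L_{a\to a-1}$ and

$$\mathcal L_{a+1\to a}=\sum_{j\ge0}u_a(1-u_a)^j\,\mathcal K_a^{\,j}\circ\mathcal T_a . \tag{7}$$

This is a convex combination of channels. By the induction hypothesis, Eq. (6) reads

$$\rho_{g,a}=u_a\mathcal T_a(\rho_{g,a+1})+(1-u_a)\mathcal K_a(\rho_{g,a}).$$

Iterating this identity gives $\rho_{g,a}=\mathcal L_{a+1\to a}(\rho_{g,a+1})$. Composing single steps gives $\mathcal L_{a\to b}$. ∎

## Appendix B. Proof of Lemma 2 and compression into dimension $n+1$.

Fix $\theta$ with $q/p<\theta<\sqrt{q/p}$. Then $\eta:=p\theta+q/\theta<1$. Since $u_a\ge p$, we have $\mathbb E[\theta^{a_{t+1}}|a_t]\le\eta\,\theta^{a_t}$. Markov's inequality yields

$$\Pr[a_{t+k}\le b\mid a_t=a]\le\eta^k\theta^{a-b}. \tag{8}$$

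Lemma 2 is trivial for $b\ge n$, so let $b<n$. The binomial coefficient in Eq. (2) decreases with $a$, and $Z_{b+2j}\le zp^{2j}Z_b$. Therefore

$$w_n(b+2j)\le z(2j+1)(p/q)^j\,w_n(b).$$

Combining this with Eq. (8),

$$\begin{aligned}F_{n+k}(b+2)&\le F_n(b)-w_n(b)+\sum_{j\ge0}w_n(b+2j)\,\eta^k\theta^{2j-2}\\&\le F_n(b)-w_n(b)\Big[1-z\eta^k\theta^{-2}\sum_{j\ge0}(2j+1)(\theta^2p/q)^j\Big].\end{aligned}$$

The series converges. The bracket is thus nonnegative for a sufficiently large even $k=k_0$, independent of $n$ and $b$. ∎

We now reach dimension $n+1$. Let $\mathcal M$ denote the channel that outputs the maximally mixed state. Covariance implies $\mathcal C_a\circ\mathcal M=\mathcal M$. For $a\ge1$ we also have $1-u_a=pq/u_{a-1}\ge pq$.

Keeping the term $j=1$ in Eq. (7) then shows, by induction, that $\mathcal L_{a+1\to a}-(p^2q)^a\mathcal M$ is completely positive. Hence so is $\mathcal L_{a\to n}-(p^2q)^n\mathcal M$ for every $a>n$.

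By Eq. (8), $\varphi:=F_{n+k}(n)\le\eta^{n+k}\theta^{-n}$. This is at most $(p^2q)^n$ once $k\ge Cn$. Let the encoder measure $a$ on all $n+k$ copies and apply

- the channel $\mathcal M$, with output on $\mathcal R_n$, if $a\le n$;
- the channel $(\mathcal L_{a\to n}-\varphi\mathcal M)/(1-\varphi)$, if $a>n$.

The memory state is exactly $\rho_{g,n}$. The decoder draws $b$ from $w_n$, applies $\mathcal L_{n\to b}$ and restores the multiplicity register. Together with Eq. (4), this gives $D(n,k)=n+1$.

## Appendix C. Optimality for known spectrum.

All constants below depend only on $p$. By Eq. (4), it suffices to treat large $n$ and $k+1\le c_0n$, for a small constant $c_0$. Put $N=n+k$.

### Estimates on the weights.

Fix $p-q<\xi_0<\xi_1<1$. Call $b$ *admissible* if $\xi_0n\le b\le\xi_1n$ and $b\equiv n\pmod 2$. Equation (2) gives

$$\frac{w_n(a+2)}{w_n(a)}=\frac{a+3}{a+1}\cdot\frac{n-a}{n+a+4}\cdot\frac{Z_{a+2}}{pqZ_a}.$$

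For $a\ge\xi_0n$ this ratio is at most $(1+o(1))\frac pq\frac{1-\xi_0}{1+\xi_0}$, which stays below a constant smaller than one. For $a\le\xi_1n$ it stays above a positive constant. So there are $\gamma,\Gamma>0$ such that, for admissible $b$,

$$\frac{w_n(a)}{w_n(b)}\le\begin{cases}e^{-3\gamma(a-b)}&a\ge b,\\ e^{\Gamma(b-a)}&a\le b.\end{cases} \tag{9}$$

Equation (2) also gives

$$\frac{w_{t+1}(a+1)}{w_t(a)}=\frac{a+2}{a+1}\cdot\frac{2(t+1)}{t+a+4}\cdot u_a\le4,$$

and hence

$$w_N(a)\le4^kw_n(a-k)\qquad(a\ge k). \tag{10}$$

### Continuation to complex matrices.

Define $\mathcal E_a(X)=\mathcal E(X\otimes I/m_{N,a})$. Let $\mathcal D_b$ be $\mathcal D$ followed by projection on sector $b$ and trace over the multiplicity register. Equation (1) implies

$$\sum_a\frac{w_N(a)}{Z_a}\,\mathcal D_b\mathcal E_a(\pi_a(A))=\frac{w_n(b)}{Z_b}\,\pi_b(A) \tag{11}$$

for $A=\frac12(I+(p-q)\,\mathbf x\cdot\boldsymbol\sigma)$, with $\mathbf x$ any real unit vector.

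A polynomial that vanishes on the real unit sphere is divisible by $\mathbf x\cdot\mathbf x-1$. Therefore Eq. (11) holds for *every complex matrix* with $\mathrm{Tr}A=1$ and $\det A=pq$.

We choose such a matrix at random. Draw two independent uniform rays in $\mathbb C^2$, and pick unit representatives $u,v$ with $\langle v|u\rangle>0$. Let $U,V\in\mathsf{SU}(2)$ have first columns $u,v$. Let $s\ge p$ solve $s+pq/s=1/\langle v|u\rangle$, and set

$$A=U\,\mathrm{diag}(s,pq/s)\,V^\dagger .$$

Both diagonal entries of $V^\dagger U$ equal $\langle v|u\rangle$, so $\mathrm{Tr}A=1$ and $\det A=pq$.

Condition on the event $e^\gamma\le s/p\le e^{2\gamma}$, which has a constant probability $\kappa>0$. Below, $\mathbb E$ refers to this conditional law. Under it, each of the two rays separately is still uniform.

Put

$$X_a:=\frac{\pi_a(A)}{s^a}=\sum_{j=0}^a\Big(\frac{pq}{s^2}\Big)^j|u,j\rangle\langle v,j|,\qquad |u,j\rangle=\pi_a(U)|j\rangle,\quad |v,j\rangle=\pi_a(V)|j\rangle, \tag{12}$$

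where $|j\rangle$ is the symmetric state with $j$ excitations. The coefficients are at most $(q/p)^j$, and $\sum_j(q/p)^j\le z$. By Schur's lemma, $|u,j\rangle\langle u,j|$ and $|v,j\rangle\langle v,j|$ both average to $I/(a+1)$.

We need two estimates. Without the conditioning, $|\langle v,j|Y^\dagger|u,j\rangle|^2$ has mean $\|Y\|_2^2/(b+1)^2$ for any operator $Y$ on $\mathcal R_b$. Minkowski's inequality then gives

$$\mathbb E\,|\mathrm{Tr}\,Y^\dagger X_b|^2\le\frac{z^2\|Y\|_2^2}{\kappa(b+1)^2}. \tag{13}$$

For the second estimate, let

$$M=\mathcal D_b^\dagger(I),\qquad e_a=\mathcal E_a\Big(\frac I{a+1}\Big),\qquad t_a(B)=\mathrm{Tr}[MBe_aB^\dagger],$$

where $B$ acts on the memory. Note that $0\le M\le I$. Then

$$\mathbb E\,\big\|\mathcal D_b\big(B\,\mathcal E_a(X_a)B'^\dagger\big)\big\|_1\le z\sqrt{t_a(B)\,t_a(B')}. \tag{14}$$

Indeed, by complete positivity, the image of each $|u,j\rangle\langle v,j|$ is the off-diagonal block of a positive $2\times2$ block matrix. Its diagonal blocks are $\mathcal D_b(B\mathcal E_a(|u,j\rangle\langle u,j|)B^\dagger)$ and $\mathcal D_b(B'\mathcal E_a(|v,j\rangle\langle v,j|)B'^\dagger)$. The trace norm of the off-diagonal block is at most the geometric mean of their traces. Averaging with the Cauchy–Schwarz inequality and summing over $j$ proves Eq. (14).

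### The memory used by one sector.

Let $\bar\mu=\sum_aw_N(a)e_a$ be the average memory state. It satisfies $\mathrm{Tr}\,M\bar\mu=w_n(b)$. Set $\ell=\lfloor\sqrt\kappa\,\xi_0n/(4z)\rfloor$.

**Lemma 3.** *There is a constant $C_2>0$ such that the following holds with $\delta=e^{-C_2(k+1)}$. Let $b$ be admissible, and let $P,Q_+,Q_-$ be mutually orthogonal projectors summing to the identity on the memory. If*

$$\|Q_+MQ_+\|\le\delta\qquad\text{and}\qquad\mathrm{Tr}\,Q_-\bar\mu\le\delta\,w_n(b),$$

*then $\operatorname{rank}P>2\ell$.*

*Proof.* Put $r_a=w_N(a)/w_n(b)$, so that $\sum_ar_at_a(I)=1$. Equation (11) becomes

$$X_b=\sum_a\zeta_a\,\mathcal D_b\mathcal E_a(X_a),\qquad 0\le\zeta_a\le z\,r_a(s/p)^{a-b}. \tag{15}$$

Let $L=C_1(k+1)$, with $C_1\ge1$ an integer. We first remove the terms with $|a-b|>L$.

By Eq. (14) and $s/p\ge e^\gamma$, the terms with $a<b-L$ have total expected trace norm at most

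$$z^2e^{-\gamma L}\sum_ar_at_a(I)=z^2e^{-\gamma L}.$$

For $a>b+L$, use $t_a(I)\le1$, $s/p\le e^{2\gamma}$ and Eqs. (9)–(10). These terms contribute at most

$$z^2\,4^ke^{3\gamma k}\sum_{j>L}e^{-\gamma j}.$$

Choose $C_1$ so that the two contributions add up to at most $1/4$. Then choose $c_0$ so that $b-L\ge k$. For the remaining terms, Eqs. (9)–(10) give $r_a\le r:=4^ke^{\Gamma(L+k)}$.

Next we restrict the remaining terms to the range of $P$. Put $Q=Q_++Q_-$. Since $w_N(a)e_a\le\bar\mu$, the hypotheses imply

$$t_a(Q)\le2t_a(Q_+)+2t_a(Q_-)\le2\delta+2\delta/r_a .$$

We have $Y-PYP=QY+PYQ$ for any $Y$, and $t_a(I),t_a(P)\le1$. By Eq. (14), replacing each remaining $\mathcal E_a(X_a)$ with $P\mathcal E_a(X_a)P$ changes the sum by at most

$$2z^2(2L+1)\,e^{2\gamma L}\sqrt{2\delta(r^2+r)}$$

in expected trace norm. This is at most $1/4$ if $C_2$ is large enough.

So $X_b$ has mean Hilbert–Schmidt distance at most $1/2$ from the fixed linear space $\mathsf W=\{\mathcal D_b(PYP)\}_Y$, whose dimension is at most $(\operatorname{rank}P)^2$. Since $\|X_b\|_2\ge1$, the projection of $X_b$ on $\mathsf W$ has mean norm at least $1/2$. Summing Eq. (13) over an orthonormal basis of $\mathsf W$ gives

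$$\frac14\le\frac{z^2(\operatorname{rank}P)^2}{\kappa(b+1)^2},$$

and therefore $\operatorname{rank}P>2\ell$. ∎

### Counting the memory levels.

Let $\bar\mu_1\ge\bar\mu_2\ge\cdots$ be the eigenvalues of $\bar\mu$, padded with zeros, and let $\tau(i)=\sum_{j>i}\bar\mu_j$. We claim that, for admissible $b$,

$$\tau(i)\ge2w_n(b)/\delta\quad\Longrightarrow\quad\tau(i+\ell)>\delta\,w_n(b). \tag{16}$$

Suppose the premise holds and the conclusion fails. Then $\bar\mu_{i+1}+\dots+\bar\mu_{i+\ell}\ge w_n(b)/\delta$, so each of the first $i$ eigenvalues is at least $w_n(b)/(\delta\ell)$. Let $P_+$ project on the corresponding eigenvectors.

From $\mathrm{Tr}\,M\bar\mu=w_n(b)$ we get $\mathrm{Tr}\,P_+MP_+\le\delta\ell$. Hence at most $\ell$ eigenvalues of $P_+MP_+$ exceed $\delta$. Let $Q_+$ project on its other eigenvectors within the range of $P_+$. Let $Q_-$ project on the eigenvectors of $\bar\mu$ with index above $i+\ell$.

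These projectors satisfy the hypotheses of Lemma 3, but $I-Q_+-Q_-$ has rank at most $2\ell$. This contradiction proves Eq. (16).

Finally, let $H=O(k+1)$ be the smallest even integer with $e^{-3\gamma H}\le\delta^2/2$. For small $c_0$ there are admissible values $b_j=b_0+jH$, for $0\le j\le j_*$, with $j_*=\Omega(n/(k+1))$. Equation (9) gives

$$\delta\,w_n(b_j)\ge2w_n(b_{j+1})/\delta .$$

Starting from $\tau(0)=1$, Eq. (16) yields $\tau(j\ell)\ge\delta\,w_n(b_j)>0$ for all $j\le j_*$, by induction. Therefore $D>j_*\ell=\Omega(n^2/(k+1))$. This completes the proof of Theorem 1(i). ∎

## Appendix D. Optimality for unknown spectrum.

Discarding the spare copies and the multiplicity registers achieves dimension $\sum_b(b+1)=\lfloor(n+2)^2/4\rfloor$, as in Ref. [3].

For the converse, note that $\mathcal D\circ\mathcal E$ agrees with the trace over $k$ qubits on $\rho^{\otimes N}$, for an open set of states $\rho$. By homogeneity and polynomial continuation, the two maps agree on $A^{\otimes N}$ for every matrix $A$. Hence they agree on all permutation-invariant operators.

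In the notation of Appendix C, addition of angular momenta now gives two facts:

- $\mathcal D_b\mathcal E_a=0$ for $a>b+k$.
- $\mathcal D_b\mathcal E_{b+k}$ is a positive multiple of the partial trace from $\mathcal R_{b+k}$ to $\mathcal R_b$.

This partial trace is surjective, because the projectors $|\psi\rangle\langle\psi|^{\otimes b}$ span the operators on $\mathcal R_b$.

Let $\mathcal S_b$ be the support of $\sum_{a\ge b+k}\mathcal E_a(I)$, so that $0=\mathcal S_{n+2}\subseteq\mathcal S_n\subseteq\mathcal S_{n-2}\subseteq\cdots$. Let $P_b$ project on $\mathcal S_b\ominus\mathcal S_{b+2}$. By the first fact, the Kraus operators of $\mathcal D_b$ vanish on $\mathcal S_{b+2}$. Thus

$$\mathcal D_b\mathcal E_{b+k}(X)=\mathcal D_b\big(P_b\,\mathcal E_{b+k}(X)P_b\big).$$

Surjectivity forces $\operatorname{rank}P_b\ge b+1$. The $P_b$ are mutually orthogonal, so $D\ge\sum_b(b+1)$. ∎

## Appendix E. Structure of lossless stream codes and proof of Theorem 2.

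We work in dimension $d\ge2$, with spectrum $x_1>\dots>x_d>0$. For a Young diagram $\lambda$, let $\rho_{g,\lambda}=\pi_\lambda(\rho_g)/s_\lambda(x)$ on the irreducible space $\mathcal R_\lambda$, where $s_\lambda$ is the Schur polynomial. Diagrams that differ by full columns are identified. Equation (3) becomes

$$\rho_{g,\lambda}\otimes\rho_g=\bigoplus_i\frac{s_{\lambda+\mathbf e_i}(x)}{s_\lambda(x)}\,\rho_{g,\lambda+\mathbf e_i}, \tag{17}$$

where the sum runs over valid diagrams. This defines a Markov chain $(\lambda_t)$ whose law does not depend on $g$.

The first condition in Eq. (5) is equivalent to

$$\sigma_0+\chi_0=1,\qquad\sigma_t+\chi_t=\chi_{t-1}\otimes\rho_g\quad(t\ge1). \tag{18}$$

### Codes from stopping rules.

Let the encoder measure $\lambda_t$ after each copy and halt on first entering a given finite set, with $\mathbb E\,T<\infty$. It stores the final block in the direct sum of the possible final spaces. The decoder samples a path conditioned on its endpoint and embeds the block along that path.

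By Eq. (17), $\sigma_t(g)=\Pi_t\rho_g^{\otimes t}$, where $\Pi_t$ projects on the paths that halt at time $t$. Let $\Pi_{>t}$ project on the paths that have not halted by time $t$. Then $\Pi_t+\Pi_{>t}=\Pi_{>t-1}\otimes I$.

Telescoping, with $\Pr[T>t]\to0$, gives $\chi_t(g)=\Pi_{>t}\rho_g^{\otimes t}$. So Eq. (18) holds. Since $T'$ has the law of $T$, the code is lossless.

### General codes.

We use two known results, both in finite dimension. For positive operators, let

$$S(X\|Y)=\mathrm{Tr}[X(\ln X-\ln Y)-X+Y].$$

This quantity is nonnegative, lower semicontinuous, additive on direct sums and nonincreasing under channels. For a family $X(g)$, write $S[X]=S(X(g)\|X(e))$, where $e$ is the identity element.

*Petz [13].* If a channel $\Phi$ satisfies $S[\Phi(X)]=S[X]<\infty$ for all $g$, then one channel maps $\Phi(X(g))$ to $X(g)$ for all $g$.

*Koashi–Imoto [14].* Suppose a channel fixes every operator $\bigoplus_\lambda\rho_{g,\lambda}\otimes G_\lambda$, where the $G_\lambda\ge0$ do not depend on $g$. Suppose also that the families $\{\rho_{g,\lambda}\}_g$ are irreducible and pairwise unitarily inequivalent. Then, on the common support, each Kraus operator of the channel has the form $\bigoplus_\lambda I\otimes K_\lambda$.

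Our families meet these hypotheses, because the operators $\ln\rho_{g,\lambda}-\ln\rho_{e,\lambda}$ span the generators of $\mathsf{SU}(d)$ on $\mathcal R_\lambda$.

**Lemma 4.** *In a lossless stream code, each $\sigma_t(g)$ and each $\chi_t(g)$ has the form $\bigoplus_\lambda\rho_{g,\lambda}\otimes G_\lambda$, with $G_\lambda$ independent of $g$. The set $\mathsf H$ of diagrams occurring in the $\sigma_t$ and the set $\mathsf C$ of diagrams occurring in the $\chi_t$ are finite, and*

$$D\ge\sum_{\lambda\in\mathsf H}\dim\mathcal R_\lambda .$$

*Proof.* Let $\alpha_t(g)$ be the encoder's unnormalized state if it continues after $t$ copies, and let $\mu_t(g)$ be the unnormalized memory state if it halts there. At $t=0$ neither depends on $g$. For $t\ge1$, a channel maps $\alpha_{t-1}\otimes\rho_g$ to $\mu_t\oplus\alpha_t$, so

$$S[\mu_t]+S[\alpha_t]\le S[\alpha_{t-1}]+S[\rho]\Pr[T\ge t].$$

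Summing over $t$, the memory state $\mu=\sum_t\mu_t$ satisfies

$$S[\mu]\le\sum_tS[\mu_t]\le S[\rho]\,\mathbb E\,T<\infty .$$

On the decoder's side, a channel maps $\mu$ to $O_m=\sigma_0\oplus\dots\oplus\sigma_m\oplus\chi_m$. Put $\Delta_t=S[\sigma_t]+S[\chi_t]-S[\sigma_t+\chi_t]\ge0$. Equation (18) gives

$$S[\rho]\sum_{t=1}^m\Pr[T'\ge t]+\sum_{t=0}^m\Delta_t=S[O_m]\le S[\mu]\le S[\rho]\,\mathbb E\,T .$$

Let $m\to\infty$ and use $\mathbb E\,T'\ge\mathbb E\,T$. Every $\Delta_t$ vanishes, and $S[O_m]\to S[\mu]$.

By Petz's theorem, an instrument independent of $g$ splits $\sigma_t+\chi_t$ into $\sigma_t$ and $\chi_t$. For $t=0$ this proves the claimed form. If $\chi_{t-1}$ has that form, so does $\sigma_t+\chi_t$, by Eqs. (17)–(18). The sum of the two branches of the instrument fixes this family. By the Koashi–Imoto theorem, each branch preserves the form. This completes the induction.

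For $\lambda\in\mathsf H\cup\mathsf C$, the matrix elements of $\rho_{g,\lambda}$, as functions of $g$, lie in the finite-dimensional span of the matrix elements of $\mu(g)$. Let $g$ rotate the coordinates $j,j+1$ by an angle $\phi$. The highest-weight diagonal element of $\rho_{g,\lambda}$ is then proportional to

$$(x_j\cos^2\phi+x_{j+1}\sin^2\phi)^{\lambda_j-\lambda_{j+1}} .$$

Different exponents give linearly independent functions. So all row differences are bounded, and $\mathsf H$ and $\mathsf C$ are finite.

Let $v_\lambda$ be the total weight of $\lambda$ in the $\sigma_t$. A channel maps $\mu(g)$ to $\omega(g)=\bigoplus_{\lambda\in\mathsf H}v_\lambda\rho_{g,\lambda}$. Since $\mathsf C$ is finite and $\mathrm{Tr}\chi_m\to0$, we have $S[\chi_m]\to0$. Hence $S[\omega]=\lim_mS[O_m]=S[\mu]$.

Petz's theorem now gives a channel that fixes all $\omega(g)$ and factors through the memory. By the Koashi–Imoto theorem, it fixes every state supported in a single block. So $\sum_{\lambda\in\mathsf H}\dim\mathcal R_\lambda$ orthogonal states pass through the memory unchanged. ∎

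### The mean length for qubits.

Let $K_t$ be the sum of the Pauli operators along the Bloch axis on $t$ qubits. Equation (18) gives

$$\mathrm{Tr}\,K_t(\sigma_t+\chi_t)=\mathrm{Tr}\,K_{t-1}\chi_{t-1}+(p-q)\Pr[T'\ge t].$$

Sum over $t$. Since $\mathsf C$ is finite, $\mathrm{Tr}\,K_m\chi_m\to0$, and Lemma 4 yields

$$(p-q)\,\mathbb E\,T'=\sum_{a\in\mathsf H}v_a\Big[(a+1)\coth\frac{(a+1)\beta}2-\coth\frac\beta2\Big].$$

The bracket is the magnetization of $\rho_{g,a}$, and it increases with $a$. Lemma 4 gives $a+1\le D$ for $a\in\mathsf H$. Since $p-q=\tanh(\beta/2)$, we obtain $\mathbb E\,T\le\mathbb E\,T'\le\bar n(D)$.

The code that halts at $a=D-1$ has finite mean length, because $u_a\ge p$. It has $\mathsf H=\{D-1\}$ and so attains equality. ∎

## Appendix F. Proof of Theorem 3.

Regard diagrams as lattice points in $\mathbb R^d/\mathbb R(1,\dots,1)$, with the quotient norm. Put $\nu=(d^2-1)/2$. Constants depend only on the spectrum and may change from line to line.

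### The lower bound.

For a diagram with $t\ge1$ boxes, put $l_i=\lambda_i+d-i$. The dimension formulas of Frobenius and Weyl give

$$\frac{\Pr[\lambda_t=\lambda]}{\dim\mathcal R_\lambda}=\mathrm{const}\cdot\frac{t!\,s_\lambda(x)}{\prod_il_i!}.$$

The bialternant formula gives $s_\lambda(x)\le C\prod_ix_i^{l_i}$. So the right side is at most $Ct^{-d(d-1)/2}$ times the multinomial probability of $l$ in $t+d(d-1)/2$ trials. By Stirling's formula and Pinsker's inequality,

$$\Pr[\lambda_t=\lambda]\le C\dim\mathcal R_\lambda\;t^{-\nu}e^{-c\|\lambda-tx\|^2/t}. \tag{19}$$

Consider the lattice lines $\Lambda$ in direction $\mathbf e_1$ that meet $\mathsf C$. If $\lambda$ is the last point of $\mathsf C$ on $\Lambda$, Eqs. (17)–(18) imply $\lambda+\mathbf e_1\in\mathsf H$. Let $D_\Lambda$ be the dimension of that block. By Weyl's formula, it is at least the dimension of every block in $\mathsf C\cap\Lambda$. Lemma 4 gives $\sum_\Lambda D_\Lambda\le D$.

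Since $x_2>x_3$, the vector $x$ is not parallel to $\mathbf e_1$ in the quotient. Thus the distance from $tx$ to $\Lambda$ is at least $c|t-t_\Lambda|$, for some real $t_\Lambda$. Also, Eq. (18) implies $\chi_t\le\rho_g^{\otimes t}$, so $\Pr[T'>t]\le\Pr[\lambda_t\in\mathsf C]$.

Summing Eq. (19) along each line,

$$\frac n2-1\le\sum_{t\ge n/2}\Pr[\lambda_t\in\mathsf C]\le C\sum_\Lambda D_\Lambda\sum_{t\ge n/2}t^{\frac12-\nu}e^{-c(t-t_\Lambda)^2/t}\le CDn^{1-\nu}.$$

The last step uses that $\sum_{t\ge1}t^{-1/2}e^{-c(t-t_0)^2/t}$ is bounded uniformly in $t_0$. Hence $D=\Omega(n^\nu)$.

### The upper bound.

Let $\mathsf K$ be the set of points within distance $2\sqrt{dn}$ of the segment $\{tx:0\le t\le2n\}$. Halt when the chain first leaves $\mathsf K$. The mean halting time is finite, because from any point of $\mathsf K$ a run of $O(n)$ steps in direction $\mathbf e_1$ exits.

The halting points lie in a shell of constant thickness around $\mathsf K$, in dimension $d-1$. There are $O(n\cdot n^{(d-3)/2})$ of them, and each block has dimension $O(n^{d(d-1)/2})$. So $D=O(n^\nu)$.

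To bound the mean length we use a second-moment estimate, in the spirit of Ref. [15]. Take $g=e$ and let $E_{ij}$ be the collective matrix units on $t$ copies. Let $Y_t$ be the expectation of

$$\sum_{i,j}(E_{ij}-tx_i\delta_{ij})(E_{ji}-tx_i\delta_{ij})$$

in the block state at time $t$.

The Casimir operator $\sum_{i,j}E_{ij}E_{ji}$ takes the value $\sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j)$, and $\sum_ix_i\langle E_{ii}\rangle\le\sum_ix_i\lambda_i$. Therefore $Y_t\ge\|\lambda_t-tx\|^2$.

Each new copy adds independent terms of mean zero, so Eq. (17) gives

$$\mathbb E[Y_{t+1}\mid\lambda_0,\dots,\lambda_t]=Y_t+d-\sum_ix_i^2 .$$

Thus $Y_t$ is a nonnegative submartingale with $\mathbb E\,Y_t\le dt$. Doob's inequality gives $\Pr[\max_{t\le2n}Y_t>4dn]\le1/2$. It follows that $\Pr[T>2n]\ge1/2$, and so $\mathbb E\,T\ge n$. ∎

---

## References

[1] M. Plesch and V. Bužek, Phys. Rev. A **81**, 032317 (2010).

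[2] L. A. Rozema, D. H. Mahler, A. Hayat, P. S. Turner, and A. M. Steinberg, Phys. Rev. Lett. **113**, 160504 (2014).

[3] Y. Yang, G. Chiribella, and D. Ebler, *Efficient quantum compression for ensembles of identically prepared mixed states*, arXiv:1506.03542.

[4] Y. Yang, G. Chiribella, and M. Hayashi, *Optimal compression for identically prepared qubit states*, arXiv:1606.02893.

[5] Y. Yang, G. Bai, G. Chiribella, and M. Hayashi, *Compression for quantum population coding*, arXiv:1701.03372.

[6] P. Hayden, A. Maloney, J. Wang, and Y. Yang, *Quantum minimum description of density matrices*, arXiv:2610.06742.

[7] J. I. Cirac, A. K. Ekert, and C. Macchiavello, Phys. Rev. Lett. **82**, 4344 (1999).

[8] P. Biane, *Quantum random walk on the dual of SU(n)*, Probab. Theory Relat. Fields **89**, 117 (1991).

[9] R. F. Werner, Phys. Rev. A **58**, 1827 (1998).

[10] D. Bacon, I. L. Chuang, and A. W. Harrow, Phys. Rev. Lett. **97**, 170502 (2006); R. Blume-Kohout, S. Croke, and D. Gottesman, arXiv:0910.5952.

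[11] J. B. S. Haldane, Biometrika **33**, 222 (1945); B. P. Tunstall, Ph.D. thesis, Georgia Institute of Technology (1967).

[12] J. Pitman and M. Yor, *Bessel processes and infinitely divisible laws*, in Lecture Notes in Mathematics **851** (Springer, 1981).

[13] D. Petz, Commun. Math. Phys. **105**, 123 (1986); Quart. J. Math. **39**, 97 (1988).

[14] M. Koashi and N. Imoto, Phys. Rev. A **66**, 022318 (2002).

[15] R. O'Donnell and J. Wright, *Efficient quantum tomography*, arXiv:1508.01907.
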